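\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{The Randomness Required by a Universal Probability Assignment over a Large Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many coin tosses does it take to turn the past into a probability that is good for every decision problem? Lomnitz and Feder showed that randomly dithered frequencies of an individual sequence give vanishing normalized regret under every bounded loss, and that some randomness is unavoidable. This paper determines how much is needed, for a large alphabet of $K$ states and a horizon $n$ bounded by a fixed power of $K$. Normalized expected regret $\epsilon$ takes a seed of $\Theta(K\log(1/\epsilon))$ bits, for every $\epsilon$ between a constant multiple of the optimal order $\sqrt{K/n}$ and a small constant. Dithering each count separately is therefore optimal up to a constant factor, although $O(\log n)$ bits suffice when the loss is known. For horizons from $K$ up to $\exp(K^{1/7})$, it is also shown that forecasts whose entropy is below a small multiple of $K\log K/\log n$ have worst case normalized regret at least of order $\log K/\log n$. This order is already attainable with $O(\log n)$ bits. The lower bounds cover all assignments, whether or not they are based on frequencies.
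\end{abstract}

\section{Introduction}
This paper concerns the sequential prediction of an individual sequence $x_1,\ldots,x_n$ over an alphabet $\X$ of $K$ states. Before $x_t$ is revealed, a strategy $\hat b_t\in\mathcal B$ is selected, and the loss $l(\hat b_t,x_t)$ is then paid. The goal is a small regret with respect to the best fixed strategy in hindsight.

Lomnitz and Feder \cite{LF} divided this task in two. A forecaster who does not know the loss announces a distribution $P_t$ on $\X$, and the decision maker takes it at face value:
\begin{equation}\label{eq:br}
\hat b_t=\argmin_{b\in\mathcal B}\sum_{x}P_t(x)\,l(b,x).
\end{equation}
They proved that one assignment serves all bounded losses. Their scheme, Follow the Perturbed Frequency (FPF), takes
\begin{equation}\label{eq:fpf}
P_t(x)\propto N_{t-1}(x)+u(x),
\end{equation}
where $N_t(x)$ counts the occurrences of $x$ in $x_1^t$ and the $u(x)$ are independent uniform dithers. With a suitable dither amplitude, the expected regret is $O(\sqrt{Kn})$.

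Their purpose was to justify learning probabilities from experience with no probabilistic assumption on nature. As they point out, the justification risks being circular, since the dither is itself random. The dither cannot be dropped, because every deterministic forecaster fails under the 0-1 loss. They suggest that a pseudo-random dither might take its place.

This leaves open how much randomness has to be assumed. FPF draws $K$ independent numbers, whereas the 0-1 loss example involves only two states and says nothing about the dependence on $K$. For any one given loss, $O(\log n)$ random bits are enough for regret $O(\sqrt{Kn})$. One might therefore expect a short seed to be enough for a universal assignment as well.

It is shown here that it is not. For large $K$ and polynomial horizons, the best normalized regret attainable with $r$ bits is, up to constant factors,
\[
2^{-\Theta(r/K)}+\sqrt{K/n}.
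\]
Until the second term takes over, each halving of the regret costs on the order of $K$ further bits. This is the tradeoff obtained by quantizing the dither in \eqref{eq:fpf}. No other way of using the past improves on it by more than a constant factor in the number of bits.

Section~\ref{sec:problem} defines the problem and relates it to earlier work. The results are stated in Section~\ref{sec:results}, and their bearing on the justification of probability is discussed in Section~\ref{sec:implications}. Section~\ref{sec:proofs} contains the proofs.

\section{Problem statement and discussion}\label{sec:problem}
A \emph{loss} is a function $l:\mathcal B\times\X\to[0,1]$, on an arbitrary strategy set $\mathcal B$, for which the minimum in \eqref{eq:br} is always attained. Ties are resolved by a fixed measurable function of $P_t$. The lower bounds below hold for every way of resolving them. Logarithms are natural unless a base is shown, and $\ip{f}{P}=\sum_x f(x)P(x)$.

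An \emph{assignment} produces $P_t$ from $x_1^{t-1}$ and from its own randomness. It may know $n$ and $K$, and its memory and computation are unrestricted, but it does not know $l$. Put
\[
\hat L_n=\sum_{t=1}^n l(\hat b_t,x_t),\qquad L_n^*=\min_b\sum_{t=1}^n l(b,x_t).
\]
The \emph{universal regret} of the assignment is
\begin{equation}\label{eq:regret}
\overline{\mathcal R}=\sup_l\ \max_{x_1^n}\ \big(\E[\hat L_n]-L_n^*\big).
\end{equation}
Both the loss and the sequence are fixed before the forecaster tosses its coins.

Let $\mu_t(\cdot\,|\,x_1^{t-1})$ denote the law of $P_t$ for a given past. Randomness is measured in two ways.
\begin{enumerate}
\item The assignment has \emph{rate at most $r$} if each $\mu_t(\cdot\,|\,x_1^{t-1})$ is supported on at most $2^r$ points. The points and their probabilities may depend on the past in any manner. An assignment driven by a seed of $r$ bits has rate at most $r$.
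\item Its \emph{entropy} is $\max_{x_1^n}\frac1n\sum_t H\big(\mu_t(\cdot\,|\,x_1^{t-1})\big)$, in bits, with $H=\infty$ for a law that is not discrete. An assignment that uses at most $r$ fair bits in expectation on each sequence has entropy at most $r$ \cite[\S5.11]{CT}.
\end{enumerate}
Let $V(n,K,r)$ be the infimum of $\overline{\mathcal R}$ over assignments of rate at most $r$.

With unlimited randomness the order of \eqref{eq:regret} is known. Kleinberg, Paes Leme, Schneider and Teng \cite{KLST} studied the problem under the name U-calibration, and \eqref{eq:regret} corresponds to what is now called the pseudo U-calibration error. Luo, Senapati and Sharan \cite{LSS} showed that its optimal order is $\sqrt{Kn}$. Their lower bound will be used in the following form: there is an absolute constant $c_0>0$ such that every assignment satisfies
\begin{equation}\label{eq:lss}
\overline{\mathcal R}\ge c_0\sqrt{Kn}\qquad\text{for }n\ge 12K.
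\end{equation}
More recent assignments adapt to easier losses as well \cite{FLMS1,Dew,FLMS2}. Like FPF, they rely on a perturbation of dimension about $K$. No lower bound of order $K$, or of any power of $K$, on the required number of bits seems to have been known. Limited randomness has been studied in repeated games \cite{NO}, but there the payoffs are known and the opponent observes the play.

The closest work concerns calibration over large alphabets. The forecasters of Peng \cite{Peng} and of Fishelson, Golowich, Mohri and Schneider \cite{FGMS} choose at random among a few empirical averages, and their error decays as a power of $1/\log n$. Fishelson and Mohri \cite{FM} use harmonic weights and the discrete Hilbert transform for this problem. Calibration lower bounds have been obtained from tree-structured sources \cite{Peng} and from tests that are unpredictable when the forecast is made \cite{Sharp}. Both devices are borrowed here. Those lower bounds cannot carry over to \eqref{eq:regret} as they stand, since they place no limit on randomness, and then FPF converges polynomially.

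The additional difficulty is that a calibration test may treat each forecast value separately, while here all the tests must be best responses under one loss. This is resolved by prescribing the measure of the set of tests that are best responses to each forecast. The construction is a sequential version of the partitions with prescribed measures of Aurenhammer, Hoffmann and Aronov \cite{AHA}. The arrangement in which later strategies stay hidden from earlier queries is familiar from oracle lower bounds \cite{NY,HK}.

\section{Main results}\label{sec:results}
\begin{theorem}\label{thm:main}
For every $A>1$ there are positive constants $c,C,K_0$, depending only on $A$, such that for $K\ge K_0$, $12K\le n\le K^A$ and all $r\ge0$,
\begin{equation}\label{eq:main}
c\left(2^{-Cr/K}+\sqrt{\frac Kn}\right)\le\frac{V(n,K,r)}{n}\le 3\left(2^{-r/K}+\sqrt{\frac Kn}\right).
\end{equation}
The upper bound holds for all $n\ge K$, and is attained by FPF with a discrete dither that uses at most $r$ fair bits in total.
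\end{theorem}

\begin{corollary}\label{cor:bits}
Under the same conditions, there is $\epsilon_0=\epsilon_0(A)>0$ such that for $6\sqrt{K/n}\le\epsilon\le\epsilon_0$, the shortest seed with which $\overline{\mathcal R}\le\epsilon n$ can be achieved has
\[
\Theta\big(K\log(1/\epsilon)\big)
\]
bits, with constants depending only on $A$. In particular, for $n=\lfloor K^A\rfloor$ and large $K$, regret $O(\sqrt{Kn})$ takes $\Theta(K\log K)$ bits.
\end{corollary}

The next theorem allows much longer horizons and assumes only a bound on the entropy.

\begin{theorem}\label{thm:entropy}
Let $K$ exceed an absolute constant, and let $K\le n\le\exp(K^{1/7})$.
\begin{enumerate}
\item Every assignment of entropy at most $10^{-4}K\frac{\log K}{\log n}$ satisfies
\[
\overline{\mathcal R}\ge\frac{n}{800}\cdot\frac{\log K}{\log n}.
\]
\item There is an assignment using $\lceil2\log_2n\rceil$ fair bits in total for which
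\[
\overline{\mathcal R}\le 8n\cdot\frac{\log K}{\log n}.
\]
\end{enumerate}
\end{theorem}

Thus, in this range, raising the budget from $O(\log n)$ bits to a small multiple of $K\log K/\log n$ bits improves the regret by at most a constant factor. The second part is included only to show that the first is tight. It applies the harmonic weighting and Hilbert transform ideas of \cite{FM}, and no novelty is claimed for it.

The cost in these theorems is due to universality. This follows from the standard sampling argument of Newman \cite{Newman}.

\begin{theorem}\label{thm:few}
Let $n\ge K\ge2$. For any given family of $S$ losses, there is an assignment using $\lceil\log_2(n^2+n\log S)\rceil$ fair bits whose expected regret is at most $4\sqrt{Kn}$ for each of these losses and every sequence.
\end{theorem}

For example, when $n=K^2$, regret $O(\sqrt{Kn})$ takes $O(\log K)$ bits for a known loss and $\Theta(K\log K)$ bits for an unknown one.

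\section{Implications on the justification of probability}\label{sec:implications}
Two ways of weakening the reliance on randomness are proposed in \cite{LF}. The results above put a limit on each.

\subsection{Pseudo-random dither}
A generator with a seed of $r$ bits yields an assignment of rate at most $r$, however long its output is. For polynomial horizons and large $K$, a seed of $O(K)$ bits therefore leaves a constant normalized regret on some loss and some sequence. Nature does not have to guess the seed for this to happen. The loss and the sequence depend only on the generator and the forecasting rule.

The losses constructed in the proof may have exponentially many strategies, and Theorem~\ref{thm:few} shows that a very rich family of losses is indeed needed. Pseudo-randomness remains a possibility for a forecaster who expects only decision problems with short descriptions. That expectation, however, is one more assumption about the world.

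\subsection{Averaging the decisions}
For a loss that is convex in the strategy, the random decision can be replaced by its mean over the dither, which gives a deterministic rule. Suppose that such a rule is implemented by averaging the best responses to finitely many distributions, where the distributions and their nonnegative weights are chosen from the past, deterministically and without reference to the loss.

Extend the loss constructed below linearly to mixed strategies. The averaged decision then has the same loss as a random choice among the best responses has in expectation, so the lower bound applies to it. In the range of Corollary~\ref{cor:bits}, the rule must at some step consult $(1/\epsilon)^{\Omega(K)}$ distributions. Checking a decision against a few nearby probabilities is not enough.

\subsection{What remains open}
The constant $C$ in \eqref{eq:main} is not determined. The factor $\log(1/\epsilon)$ is proved for the rate, while for the entropy the bound at polynomial horizons is $\Omega(K)$. For superpolynomial horizons, the number of bits at which the regret leaves the order $n\log K/\log n$ is not located up to a constant factor. Finally, the lower bounds do not address a fixed alphabet with $n\to\infty$.

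\section{Proofs}\label{sec:proofs}
\subsection{Construction of a hard loss}
Both lower bounds come from one construction, in which the loss is built along with a random sequence. Each likely value of $P_t$ receives a strategy of its own, priced so that this forecast prefers it to every strategy created later. Enough freedom is left in choosing the strategy to make it bad at all times from $t$ onward. A harmless constant strategy is added last. It is better in hindsight, but the likely forecasts almost never select it.

Two standard inequalities are used. Hoeffding's inequality \cite{Hoeffding} states that the mean of $d$ samples from a range of length 1, drawn independently or without replacement, deviates from its expectation by at least $z$ in a given direction with probability at most $e^{-2dz^2}$. McDiarmid's inequality \cite{McD} gives the same bound for any function of $d$ independent variables that changes by at most $1/d$ when one variable is changed.

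\subsubsection{Definitions}
Let $m\ge2$ and $D\ge1$ be integers with $mD\le K$. Identify a subset $\X_0\subseteq\X$ with $\{1,\ldots,D\}\times\{1,\ldots,m\}$. The two coordinates of a state are called its \emph{group} and its \emph{position}. Consider a random function $\theta$ on $\X$ which vanishes outside $\X_0$, is independent across the groups $a$, and has one of the following laws.
\begin{itemize}
\item The \emph{signed law}: $m=2$, and $\theta(a,1)=-\theta(a,2)$ is uniform on $[-\frac12,\frac12]$.
\item The \emph{spike law}: $\theta(a,y)=\mathbf 1\{y=y_a\}-\frac1m$, where $y_a$ is a uniform position.
\end{itemize}
Denote the law by $\nu$ and its compact support by $\Theta$. Every $\theta\in\Theta$ takes values in $[-\frac1m,1-\frac1m]$ and sums to zero over each group. Shifting the positions cyclically, in all groups at once, preserves $\nu$, and the $m$ shifts of $\theta$ sum to zero. For any distribution $P$, at least one shift thus has $\ip{\theta}{P}\le0$. Hence
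\begin{equation}\label{eq:shift}
\nu\{\theta:\ip{\theta}{P}\le0\}\ge 1/m.
\end{equation}
The \emph{width} of a nonempty compact set $\mathcal C\subseteq\Theta$ is
\[
\omega(\mathcal C)=\E\max_{\theta\in\mathcal C}\frac1D\sum_{i=1}^D\theta(X_i),
\]
where $X_1,\ldots,X_D$ are independent and uniform on $\X_0$.

\subsubsection{Exponentially small sets are wide}
\begin{lemma}\label{lem:width}
Let $\mathcal C\subseteq\Theta$ be compact, with $\nu(\mathcal C)\ge\alpha>0$.
\begin{enumerate}
\item For the signed law, $\omega(\mathcal C)\ge\alpha^{1/D}/9$.
\item For the spike law with $m\ge4$ and $\alpha\ge e^{-D/8}$, $\omega(\mathcal C)\ge1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi_1,\ldots,\psi_D$ be independent uniform positions. Put
\[
\omega_0=\E\max_{\theta\in\mathcal C}\frac1D\sum_{a=1}^D\theta(a,\psi_a)\ge0,
\]
and let $\theta^\psi$ attain the maximum. Generate the $X_i$ by drawing their groups independently of $\psi$. Use the position $\psi_a$ the first time group $a$ is drawn, and a new uniform position at each repetition. The resulting $X_i$ are independent and uniform. Repetitions contribute zero to $\E\sum_i\theta^\psi(X_i)$. Each group is drawn with probability $1-(1-1/D)^D\ge1-1/e$, independently of $\psi$. Therefore
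\begin{equation}\label{eq:omega0}
\omega(\mathcal C)\ge(1-1/e)\,\omega_0.
\end{equation}

For the signed law, view $\mathcal C$ as a subset of $[-\frac12,\frac12]^D$ of volume at least $\alpha$. The argument is the one used for Urysohn's inequality. For $\sigma\in\{\pm1\}^D$, let $\sigma\mathcal C$ be the coordinatewise reflection of $\mathcal C$, and form the Minkowski average $\mathcal A=2^{-D}\sum_\sigma\sigma\mathcal C$. By the Brunn--Minkowski inequality, $\mathcal A$ has volume at least $\alpha$. For every sign vector $\sigma'$,
\[
\max_{z\in\mathcal A}\ip{\sigma'}{z}=2^{-D}\sum_\sigma\max_{z\in\mathcal C}\ip{\sigma\sigma'}{z}=D\omega_0 .
\]
So $\mathcal A$ lies in the $\ell_1$ ball of radius $D\omega_0$, which gives
\[
\alpha\le\frac{(2D\omega_0)^D}{D!}\le(2e\,\omega_0)^D .
\]
The first claim follows from \eqref{eq:omega0}, since $(1-1/e)/(2e)>1/9$.

For the spike law, the argument is that of the blowing-up lemma \cite{Marton}. View $\mathcal C$ as a set of position vectors, and let $\Delta$ be the Hamming distance from $\psi$ to $\mathcal C$, divided by $D$. By McDiarmid's inequality,
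\[
e^{-D/8}\le\Pr(\Delta=0)\le e^{-2D(\E\Delta)^2},
\]
so $\E\Delta\le\frac14$. Then $\omega_0=1-\E\Delta-\frac1m\ge\frac12$, and \eqref{eq:omega0} gives the second claim.
\end{proof}

\subsubsection{Pricing the strategies}
A strategy will have loss $\theta(x)$ plus a price that does not depend on $x$. The following lemma sets the prices without looking ahead. It assumes nothing about where the forecasts lie, and they may even coincide.

\begin{lemma}\label{lem:cells}
Let $Q_1,\ldots,Q_I$ be distributions on $\X$, and let $0<\alpha\le1/(mI)$. There are numbers $c_i\ge0$, each determined by $\alpha$ and $Q_1,\ldots,Q_i$, with the following property. If
\begin{equation}\label{eq:F}
F_0=0,\qquad F_i(\theta)=\max\{F_{i-1}(\theta),\,-c_i-\ip{\theta}{Q_i}\},
\end{equation}
then each of the compact sets
\[
\mathcal C_i=\{\theta\in\Theta:\ip{\theta}{Q_i}+F_i(\theta)=-c_i\}
\]
satisfies $\nu(\mathcal C_i)\ge\alpha$. Moreover, $0\le F_i\le1/m$ on $\Theta$.
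\end{lemma}

\begin{proof}
Given $F_{i-1}$, let $W_i(\theta)=-\ip{\theta}{Q_i}-F_{i-1}(\theta)$, which is continuous and bounded. Let $c_i$ be the largest number with $\nu\{W_i\ge c_i\}\ge\alpha$. It exists because $\nu\{W_i\ge z\}$ is left continuous in $z$. By maximality, $\nu\{W_i>c_i\}\le\alpha$. Since $\mathcal C_i=\{W_i\ge c_i\}$, this set is compact and has measure at least $\alpha$.

The function $F_i$ differs from $F_{i-1}$ only where $W_i>c_i$. Hence $F_{i-1}$ vanishes outside a set of measure $(i-1)\alpha$, and \eqref{eq:shift} gives
\[
\nu\{W_i\ge0\}\ge\frac1m-(i-1)\alpha\ge\alpha .
\]
This shows that $c_i\ge0$. The bounds on $F_i$ now follow from \eqref{eq:F} and $\theta\ge-1/m$.
\end{proof}

\subsubsection{Bounding the expected loss from below}
\begin{lemma}\label{lem:hard}
Fix one of the two laws. Let $J,k,d$ be positive integers with $k^J\ge n$ and $Jkd\le D$. Let $M\ge1$ and $\alpha=1/(mnM)$. Assume the following.
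\begin{enumerate}
\item[(i)] For some $\kappa>0$, every compact $\mathcal C\subseteq\Theta$ with $\nu(\mathcal C)\ge\alpha$ has $\omega(\mathcal C)\ge\kappa$.
\item[(ii)] The weights $0<w_1\le\cdots\le w_J$ sum to 1 and satisfy $\frac1m\sum_{j'<j}w_{j'}\le\kappa w_j/4$ for all $j$. Also, $0<\gamma\le\kappa w_1/8$.
\item[(iii)] An assignment is given, together with a list of at most $M$ distributions for each past $x_1^{t-1}$. On every sequence, the probability that $P_t$ is not on its list, averaged over $t$, is at most $\lambda$.
\end{enumerate}
Then, with $\varphi=(1+Jn)e^{-2d\gamma^2}$,
\begin{equation}\label{eq:hard}
\overline{\mathcal R}\ge\frac n2\left[\gamma-\Big(\gamma+\frac1m\Big)(\lambda+\varphi)\right].
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the source.}
For $j=1,\ldots,J$, cut the positive integers into consecutive intervals of length $k^{J-j}$. Those that meet $\{1,\ldots,n\}$ are the \emph{blocks of level $j$}. There are at most $Jn$ blocks, and those of level $J$ are single times. Each block of level $j>1$ lies in a block of level $j-1$, its parent. Let $v_j(t)$ be the block of level $j$ containing $t$.

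Each block $v$ carries $d$ labels $\xi_{v,1},\ldots,\xi_{v,d}$. All labels are independent and uniform on $\X_0$. To generate $x_t$, choose a level $j$ with probability $w_j$, and output a uniformly chosen label of $v_j(t)$. These choices are independent of the labels and across time. Given the labels, $x_t$ therefore has a law $q_t$ satisfying
\begin{equation}\label{eq:qt}
\ip{\theta}{q_t}=\sum_{j=1}^Jw_j\,\theta[v_j(t)],\qquad\text{where }\ \theta[v]=\frac1d\sum_{i=1}^d\theta(\xi_{v,i}).
\end{equation}

A block is \emph{fresh at time $s$} if its first element is at least $s$. The past $x_1^{s-1}$ involves no fresh block. Given this past, the labels of the fresh blocks are thus still independent and uniform.

A fresh block is \emph{leading} if it has level 1 or its parent is not fresh. A parent that is not fresh but has a fresh child must contain $s$. Hence there are at most $k$ leading blocks at each level, and together they carry at most $Jkd\le D$ labels. Pad these labels with independent uniform dummy labels, used nowhere else, to obtain a sample $Z_s$ of size exactly $D$.

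\emph{Step 2: the strategies.}
Enumerate the members of the $n$ lists that occur along the sequence as $Q_1,Q_2,\ldots$, in order of time and in a fixed order within each list. There are at most $nM$ of them, so Lemma~\ref{lem:cells} applies. If $Q_i$ belongs to the list at time $s$, then $c_i$, $F_i$ and $\mathcal C_i$ are determined by $x_1^{s-1}$.

For such an index $i$, let $\theta_i\in\mathcal C_i$ maximize the average of $\theta$ over $Z_s$. The maximizer is chosen as a function of $\mathcal C_i$ and of the unordered sample only. Call $i$ \emph{retained} if
\begin{equation}\label{eq:retained}
\ip{\theta_i}{q_t}\ge\gamma\qquad\text{for all }t=s,\ldots,n .
\end{equation}

\emph{Step 3: most indices are retained.}
The claim is that
\begin{equation}\label{eq:fail}
\Pr\big(i\text{ is not retained}\mid x_1^{s-1}\big)\le\varphi .
\end{equation}
Condition on $x_1^{s-1}$, and note that $\gamma\le\kappa/4$ and $d\le D$. Consider the following events.
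\begin{enumerate}
\item[(a)] The average of $\theta_i$ over $Z_s$ is at least $3\kappa/4$. This average is a maximum over $\mathcal C_i$, with expectation $\omega(\mathcal C_i)\ge\kappa$. By McDiarmid's inequality, the event fails with probability at most $e^{-2D(\kappa/4)^2}\le e^{-2d\gamma^2}$.
\item[(b)] For a leading block $v$, $\theta_i[v]$ is at least the average over $Z_s$ minus $\kappa/4$. Given the unordered sample, $\theta_i$ is fixed and the labels of $v$ are $d$ draws from the sample without replacement. The event fails with probability at most $e^{-2d\gamma^2}$.
\item[(c)] For a fresh block $v$ that is not leading, $\theta_i[v]\ge-\gamma$. The labels of $v$ are independent of $\theta_i$, and $\theta_i$ has mean zero on $\X_0$. This event also fails with probability at most $e^{-2d\gamma^2}$.
\end{enumerate}
With probability at least $1-\varphi$, all these events hold, for all fresh blocks. Suppose that they do. Take $t\ge s$, and let $j$ be the smallest level at which $v_j(t)$ is fresh. There is such a level because $v_J(t)=\{t\}$. The block $v_j(t)$ is leading, so $\theta_i[v_j(t)]\ge\kappa/2$ by (a) and (b). For $j'>j$ the block $v_{j'}(t)$ is covered by (c), and for $j'<j$ use $\theta_i\ge-1/m$. By \eqref{eq:qt} and (ii),
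\[
\ip{\theta_i}{q_t}\ge\frac{\kappa w_j}2-\frac1m\sum_{j'<j}w_{j'}-\gamma\ge\frac{\kappa w_j}4-\gamma\ge\gamma .
\]
This proves \eqref{eq:fail}.

\emph{Step 4: the loss and its best responses.}
Fix $0<\eta<\frac12$. Independently of each other and of everything else, draw $\eta_i$ uniformly from the interval $\big(\frac{(i-1)\eta}{nM},\frac{i\eta}{nM}\big)$, for $i\le nM$. Then $0<\eta_1<\eta_2<\cdots<\eta$. The strategy set consists of one strategy $b_i$ for each retained $i$, and one more strategy $b_*$. Their losses are
\[
\tilde l(b_i,x)=\theta_i(x)+F_i(\theta_i)+\eta_i,\qquad\tilde l(b_*,x)=\eta .
\]
These values lie in $[-\frac1m,1+\eta]$. Thus $l=(\tilde l+\frac1m)/2$ takes values in $[0,1]$, has the same best responses as $\tilde l$, and has half its regret.

Let $i$ be retained, and compare the strategies under $Q_i$. Since $\theta_i\in\mathcal C_i$, the expected loss of $b_i$ is $-c_i+\eta_i$. For $i'>i$, \eqref{eq:F} gives $F_{i'}(\theta)\ge-c_i-\ip{\theta}{Q_i}$ for every $\theta$. So the expected loss of $b_{i'}$ is at least $-c_i+\eta_{i'}$, which is strictly larger. The loss of $b_*$ is strictly larger too, because $c_i\ge0$.

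Consequently the best response to $Q_i$ is the best of the retained strategies $b_{i'}$ with $i'\le i$. It is almost surely unique, since the $\eta_{i'}$ have densities and nothing else in the construction depends on them.

\emph{Step 5: the regret.}
Fix $t$. Condition on all labels, including the dummy ones, on all the $\eta_i$, and on $x_1^{t-1}$. Under this conditioning $x_t$ has law $q_t$. The strategies created at times up to $t$ are determined, and so is the set of those that are retained.

Suppose $P_t=Q_i$, where $i$ is a retained index from the list at time $t$. By Step 4, the best response is a retained $b_{i'}$ created no later than $t$, and it is determined by the conditioning. By \eqref{eq:retained} and $F_{i'}\ge0$, its conditional expected loss on $x_t$ is at least $\gamma$. For any other value of $P_t$, the loss is at least $-1/m$, whichever strategy is selected.

The law of $P_t$ depends on the source only through $x_1^{t-1}$. Therefore \eqref{eq:fail} shows that $P_t$ is a listed value with a non-retained index with probability at most $\varphi$. Together with (iii), this gives
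\[
\E\sum_{t=1}^n\big(\tilde l(\hat b_t,x_t)-\tilde l(b_*,x_t)\big)\ge n\left[\gamma-\Big(\gamma+\frac1m\Big)(\lambda+\varphi)-\eta\right].
\]
The expectation is over the construction and over the forecaster's coins. The construction uses the lists, but not the coins. Hence some fixed loss and some fixed sequence satisfy the same inequality in expectation over the coins alone. Passing to $l$ and letting $\eta\to0$ proves \eqref{eq:hard}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\subsubsection{The lower bound}
Throughout, $K$ is large in terms of $A$. Use the signed law, with
\[
D=\lfloor K/2\rfloor,\qquad J=\lceil4A\rceil,\qquad k=\lceil K^{1/4}\rceil,\qquad d=\lfloor D/(Jk)\rfloor .
\]
Then $k^J\ge n$, $D\ge K/3$ and $d\ge K^{1/2}$. Put $r_0=K\log_2K/(30J)$, and suppose first that $r\le r_0$.

Given an assignment of rate at most $r$, take as lists the supports of the laws $\mu_t$. Thus $M=2^r$ and $\lambda=0$. Since $(2n)^{-1/D}\ge0.9$ for large $K$, Lemma~\ref{lem:width} gives (i) with
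\[
\kappa=2^{-3r/K}/10 .
\]
Let $w_j$ be proportional to $(4/\kappa)^j$. Summing the geometric series gives $\sum_{j'<j}w_{j'}\le\kappa w_j/2$. In particular $w_J\ge\frac12$, and so $w_1\ge\frac12(\kappa/4)^{J-1}$. As $m=2$, condition (ii) holds with
\[
\gamma=\tfrac14(\kappa/4)^J=\tfrac14\,40^{-J}\,2^{-3Jr/K}.
\]
Because $r\le r_0$, we have $\gamma\ge\frac14\,40^{-J}K^{-1/10}\ge K^{-1/5}$. It follows that
\[
\varphi\le(1+JK^A)\,e^{-2K^{1/10}}\le\gamma/2 .
\]
Using $\gamma+\frac12\le1$ in \eqref{eq:hard},
\begin{equation}\label{eq:smallr}
\frac{V(n,K,r)}n\ge\frac\gamma4=\frac{40^{-J}}{16}\,2^{-3Jr/K}.
\end{equation}
Set $C=15AJ\ge3J$. For $r\le r_0$, the lower bound in \eqref{eq:main} follows by averaging \eqref{eq:smallr} and \eqref{eq:lss}. For $r>r_0$, we have $2^{-Cr/K}\le K^{-A/2}\le\sqrt{K/n}$, and \eqref{eq:lss} alone is enough.

\subsubsection{The upper bound}
This is the argument of \cite{KV,LF} with a discrete dither, as in \cite{KLST}. Draw the $u(x)$ in \eqref{eq:fpf} once, independently and uniformly from $\{1,\ldots,h\}$. For a positive vector $y$, let $g_y(\cdot)$ be the loss of the best response to the distribution proportional to $y$. Put $\Lambda(y)=\ip{g_y}{y}=\min_b\ip{l(b,\cdot)}{y}$. By optimality,
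\[
g_{N_t+u}(x_t)\le\Lambda(N_t+u)-\Lambda(N_{t-1}+u).
\]
The sum of the right-hand side over $t$ is at most $\Lambda(N_n+u)\le L_n^*+Kh$. The laws of $N_{t-1}+u$ and $N_t+u$ are at total variation distance $1/h$, so $\E\,g_{N_{t-1}+u}(x_t)\le\E\,g_{N_t+u}(x_t)+1/h$. Hence
\begin{equation}\label{eq:upper}
\overline{\mathcal R}\le n/h+Kh .
\end{equation}
Let $h$ be the largest power of two not exceeding $\min\{2^{r/K},\sqrt{n/K}\}$. The dither takes $K\log_2h\le r$ bits. Also $1/h\le2\max\{2^{-r/K},\sqrt{K/n}\}$ and $Kh\le\sqrt{Kn}$, which gives the upper bound in \eqref{eq:main}. \hfill$\Box$

\subsubsection{Proof of Corollary~\ref{cor:bits}}
With $r=K\log_2(6/\epsilon)$, the upper bound in \eqref{eq:main} is at most $\epsilon$. Conversely, regret at most $\epsilon n$ forces $c\,2^{-Cr/K}\le\epsilon$. For $\epsilon\le\epsilon_0=\min\{c^2,\frac12\}$, this gives $r\ge\frac K{2C}\log_2(1/\epsilon)$. For the last assertion, take $\epsilon$ to be a constant multiple of $\sqrt{K/n}$, so that $\log(1/\epsilon)=\Theta(\log K)$. \hfill$\Box$

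\subsection{Proof of Theorem~\ref{thm:entropy}}
Use the spike law, with
\[
J=\left\lceil\frac{4\log n}{\log K}\right\rceil,\quad m=16J,\quad D=\left\lfloor\frac Km\right\rfloor,\quad k=\lceil K^{1/4}\rceil,\quad d=\left\lfloor\frac D{Jk}\right\rfloor,\quad M=e^{D/9}.
\]
Then $k^J\ge n$. For large $K$, uniformly over the permitted $n$,
\[
J\le\frac{5\log n}{\log K}\le K^{1/7},\qquad D\ge\frac K{17J},\qquad d\ge\frac{K^{3/4}}{20J^2},\qquad\log(mn)\le2K^{1/7}\le\frac D{72}.
\]
The last inequality gives $\alpha\ge e^{-D/8}$, so (i) holds with $\kappa=\frac14$ by Lemma~\ref{lem:width}. Condition (ii) holds with $w_j=1/J$ and $\gamma=1/(32J)$. Furthermore,
\[
2d\gamma^2\ge\frac{K^{3/4}}{10240\,J^4}\ge\frac{K^{5/28}}{10240},\qquad\log(1+Jn)\le2K^{4/28},
\]
so $\varphi\le\frac1{24}$ for large $K$.

For each past, list the values of $P_t$ whose probability is at least $1/M$. There are at most $M$ of them. Markov's inequality, applied to $\log_2(1/\mu_t(P_t))$, bounds the probability of the other values by $H(\mu_t)/\log_2M\le9H(\mu_t)/D$. The entropy of the assignment is at most $5\cdot10^{-4}K/J$. Since $9\cdot17\cdot5\cdot10^{-4}<\frac18$, condition (iii) holds with $\lambda=\frac18$.

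Finally, $\gamma+1/m=3\gamma$ and $\lambda+\varphi\le\frac16$. Substituting in \eqref{eq:hard},
\[
\overline{\mathcal R}\ge\frac{n\gamma}4=\frac n{128J}\ge\frac n{800}\cdot\frac{\log K}{\log n}.
\]
This proves the first part. The second part is proved in the Appendix. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:few}}
With $h=\lfloor\sqrt{n/K}\rfloor$, the bound \eqref{eq:upper} is at most $3\sqrt{Kn}$. Let $r$ be the stated number of bits, and draw a table of $M=2^r$ independent dither vectors. For one loss and one sequence, the total loss under each dither lies in $[0,n]$. By Hoeffding's inequality, its average over the table exceeds its expectation by $\sqrt{Kn}$ with probability at most
\[
e^{-2MK/n}\le e^{-2K(n+\log S)}<\frac1{SK^n}.
\]
Some table therefore works for all $S$ losses and all $K^n$ sequences. Fix this table, and use the $r$ bits to select one of its entries. \hfill$\Box$

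\appendix[Completion of the proof of Theorem~\ref{thm:entropy}]
Let $h_n=\sum_{j=1}^n1/j\ge\log n$. Draw a single $\tau\in\{1,\ldots,n\}$ with $\Pr(\tau=j)=1/(jh_n)$. Announce the empirical distribution of $x_1^{t-\tau}$ if $\tau<t$, and the uniform distribution otherwise.

For $1\le s\le n$, let $g_s(\cdot)$ be the loss of the best response to $N_s/s$, and put $g_s=0$ for all other $s$. The cases $\tau\ge t$ contribute at most $\sum_{t=1}^n\sum_{j=t}^n1/j=n$ to $h_n\E[\hat L_n]$. Therefore
\begin{equation}\label{eq:split}
h_n\E[\hat L_n]\le n+\underbrace{\sum_{t=1}^n\sum_{s\ne t}\frac{g_s(x_t)}{t-s}}_{T_1}+\underbrace{\sum_{t=1}^n\sum_{s>t}\frac{g_s(x_t)}{s-t}}_{T_2}.
\end{equation}

For $p\ge2$, the discrete Hilbert transform $(\mathcal Ha)_t=\sum_{s\ne t}a_s/(t-s)$ has norm $\pi\cot\frac{\pi}{2p}\le2p$ on $\ell_p(\mathbb Z)$ \cite{BK}. Apply it to each of the $K$ sequences $g(x)=(g_s(x))_s$, which satisfy $\|g(x)\|_p^p\le n$. With $p=\log K\ge2$, H\"older's inequality gives
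\[
T_1\le\sum_{t=1}^n\max_x|(\mathcal Hg(x))_t|\le n^{1-1/p}\Big(\sum_x\|\mathcal Hg(x)\|_p^p\Big)^{1/p}\le2pnK^{1/p}=2en\log K .
\]

To bound $T_2$, put $L_s^*=0$ for $s\le0$. For every $j\ge1$, the optimality of $g_s$ gives
\begin{equation}\label{eq:window}
\sum_{s=1}^n\ \sum_{\max(s-j,0)<t\le s}g_s(x_t)\le\sum_{s=1}^n\big(L_s^*-L_{s-j}^*\big)\le jL_n^* ,
\end{equation}
where the last step uses that $L_s^*$ is nondecreasing. Let $a_j=\frac1j-\frac1{j+1}$ for $j<n$, and $a_n=\frac1n$. Then $\sum_{j=i}^na_j=1/i$ and $\sum_{j=1}^nja_j=h_n$. Multiplying \eqref{eq:window} by $a_j$ and summing over $j$,
\[
\sum_{s=1}^n\sum_{t=1}^s\frac{g_s(x_t)}{s-t+1}\le h_nL_n^* .
\]
Since $\sum_{i\ge1}\big(\frac1i-\frac1{i+1}\big)=1$, it follows that $T_2\le h_nL_n^*+n$. Substituting both bounds in \eqref{eq:split},
\[
\E[\hat L_n]-L_n^*\le\frac{(2+2e\log K)\,n}{\log n}\le\frac{7n\log K}{\log n}.
\]
With $\lceil2\log_2n\rceil$ fair bits, each of the $n$ probabilities of $\tau$ can be matched to within $n^{-2}$. This changes the law of $\tau$ by at most $1/n$ in total variation, and the expected loss by at most $1\le n\log K/\log n$. \hfill$\Box$

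\end{document}
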